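# A Tight Worst-Case Query Limit for Multi-Analyst Schedulers under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Analysts who pool their privacy budgets can each get many more accurate answers than they would alone. For queries that arrive online, Pujol, Sun, Fain and Machanavajjhala proposed the Query Scheduler, which reorders analysts, and sometimes stalls them, so that nobody loses by pooling. We determine how much of the offline *gain* from pooling a scheduler can guarantee.

We construct $k$ sequences of $\ell$ counting queries such that an offline $\epsilon$-differentially private mechanism answers nearly all $k\ell$ queries accurately. If no query may wait for more than $D$ queries of other analysts, every $\epsilon$-differentially private scheduler answers at most about $\ell+D$ accurately in expectation. This holds even if the scheduler chooses the order adaptively, knows the input distribution, and ignores fairness. Batching matches the bound. For $D=(g-1)\ell$ with an integer $1\le g\le k$, the best possible guarantee is exactly a $g/k$ fraction of the offline utility. We prove the corresponding trade-off for squared error under zero-concentrated differential privacy. The hard instances have size exponential in a polynomial of $k$.

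## 1 Introduction

A curator who serves several analysts has one privacy budget for all of them. Dividing the budget is fair but wasteful, because one expenditure can often serve several analysts. Pujol, Wu, Fain and Machanavajjhala [2] studied how to pool the budget when all queries are known in advance. Their basic requirement is the **sharing incentive**: no analyst should do worse in the pool than alone with her own share.

Pujol, Sun, Fain and Machanavajjhala [1] took the problem online. They argued that, in an adversarial order, the sharing incentive reduces the number of answerable queries by a factor of about $k^{2/3}$. They gave two mechanisms. Seeded Cache and Reconstruct accepts this limit. The **Query Scheduler** avoids it by serving analysts in round-robin or random order, at the cost of making them wait.

These results say when pooling does no harm. We ask whether a better scheduler could also deliver the benefits of pooling, and how long analysts would have to wait for them. In the worst case, control over the order is worth almost nothing, and the benefit grows linearly with the wait.

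The closest earlier lower bounds concern one analyst. Bun, Steinke and Ullman [3] separated online from offline query answering. Nikolov and Tang [5] showed that online error can exceed offline error by a factor $\Omega(\sqrt{\log N}/\log\log N)$ on a universe of size $N$. In both works the adversary fixes the order and answers are immediate, so neither bound applies to a scheduler. In the other direction, Nikolov, Tang and Ullman [4] match the offline Gaussian factorization mechanism online up to logarithmic factors, including powers of $\log N$. Those factors are polynomial in $k$ on our instances. Systems for privacy budget scheduling [6] allocate budget to tasks with stated demands, whereas we allow arbitrary joint mechanisms.

### 1.1 Contributions

Each of $k$ analysts has a fixed sequence of $\ell$ counting queries. The *stall* of a query is the number of other analysts' queries read while it awaits its answer.

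- In Section 5 we prove a query limit for all schedulers under pure differential privacy. Nearly all $k\ell$ queries of our instance can be answered accurately offline. In expectation, at most $(1+\eta)(\ell+D)$ can be answered that accurately with stall at most $D$, where $\eta>0$ is arbitrarily small. Each sequence alone is easy to answer online, so the whole loss comes from sharing.
- For the round-robin and uniformly randomized schedulers of [1], we show that a loss of nearly $k$ already occurs with polynomially many queries.
- In Section 6 we show that the **Batch Scheduler** meets the limit, including its leading constant. In particular, splitting the budget $k$ ways is nearly optimal on our instance among all schedulers that do not stall.
- In Section 7 we prove the corresponding tight bound for mean squared error under zero-concentrated differential privacy.

All our lower bounds use exponentially large universes and databases. We make no claim about general $(\epsilon,\delta)$-differential privacy.

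## 2 Background

**Data Representation.** A database over a finite universe $\mathcal U$ is a vector $x\in\mathbb Z_{\ge0}^{\mathcal U}$ of counts. Neighboring databases differ by adding or removing one record. A counting query is a vector $q\in\{0,1\}^{\mathcal U}$ with answer $q\cdot x$. Errors are measured in counts. A set $J$ of queries is *shattered* if every pattern in $\{0,1\}^J$ equals $(q(r))_{q\in J}$ for some record $r\in\mathcal U$.

**Differential Privacy.** A mechanism $\mathcal M$ is $\epsilon$-differentially private ($\epsilon$-DP) if, whenever $\|x-x'\|_1\le m$, every event $E$ satisfies

$$\Pr[\mathcal M(x)\in E]\le e^{\epsilon m}\Pr[\mathcal M(x')\in E].\tag{1}$$

It satisfies $\rho$-zero-concentrated differential privacy ($\rho$-zCDP) if, for all $\lambda>1$, the Rényi divergence of order $\lambda$ between its outputs on neighbors is at most $\lambda\rho$. Group privacy [12] and probability preservation [13] then give

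$$\Pr[\mathcal M(x)\in E]\le\left(e^{\lambda\rho m^2}\Pr[\mathcal M(x')\in E]\right)^{1-1/\lambda}.\tag{2}$$

Under both definitions budgets add under composition. Mechanisms run on disjoint parts of the universe may each use the full budget.

**Cube Noise and Gaussian Noise.** Suppose each record contributes a vector in $[-\frac12,\frac12]^d$ to a sum. Adding noise with density proportional to $e^{-2\epsilon\|y\|_\infty}$ is $\epsilon$-DP [7, 10]. This noise is distributed as $\Gamma W/(2\epsilon)$, where $\Gamma\sim\mathrm{Gamma}(d+1,1)$ and $W$ is independent and uniform on $[-1,1]^d$. Adding independent Gaussian noise of variance $d/(8\rho)$ to each coordinate is $\rho$-zCDP [12].

## 3 Problem Formulation

### 3.1 Setting

Analyst $i\in\{1,\dots,k\}$ has a sequence $\mathcal Q^i$ of $\ell$ counting queries, fixed in advance, and a share $\epsilon/k$ of the budget.

**Definition 1 (Scheduler).** A scheduler is a randomized algorithm with access to the database. At each step it either *reads* the next query of an analyst of its choice, or irrevocably *answers* a query it has read. It stops when all queries are answered. It is $\epsilon$-DP, or $\rho$-zCDP, if its vector of answers is so for every fixed $(\mathcal Q^1,\dots,\mathcal Q^k)$.

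**Definition 2 (Stall).** The stall of a query is the number of queries of other analysts that are read after it is read and before it is answered.

A refusal is modeled by answering $0$. The definitions favor the scheduler. Its order may depend on the queries and the data, and need not be private. It pays nothing for leaving queries unread, or for reading ahead in the sequence of the analyst it is serving. Seeded Cache and Reconstruct, with any seed, has stall $0$. So do both Query Schedulers, since their underlying mechanism answers each query when it receives it. Positive stall models a stronger design that also inspects waiting queries.

### 3.2 Independent Mechanisms

As in [1], utility is the number of queries answered with error at most a threshold $\alpha$. The baseline is the *independent mechanism*, which serves each analyst separately with budget $\epsilon/k$.

### 3.3 Problem Statement

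Let $U_i$ be the infimum over databases of analyst $i$'s expected utility. Let $\mathrm{OPT}$ be the supremum of $\sum_iU_i$ over offline $\epsilon$-DP mechanisms.

**Problem 1.** What fraction of $\mathrm{OPT}$ can an $\epsilon$-DP scheduler guarantee on all inputs if no stall may exceed $D$?

## 4 Motivating Example

Alice asks for statistics on each of $100$ counties. Bob asks for different statistics on each town in one county. Offline, the curator gives up Alice's queries about Bob's county. The remaining regions are disjoint, so each can use the entire budget, and Alice loses only $1\%$ of her queries. If Alice must be answered first, the curator does not know which county to give up. Whatever it spends on a typical county is then unavailable to Bob.

Here a later query reveals what should have been done earlier, as in the lower bounds of [3, 5] and in online load balancing [9]. But a scheduler defeats this example. It can serve Bob first, or just read one of his queries.

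Our construction closes both routes. Every analyst plays Bob's role toward every other, so that no order is good. Each sequence also consists of many units with independent secrets, so that reading a few queries reveals little.

## 5 Limitations of Scheduling

We first bound how many queries of a shattered set any private mechanism can answer accurately. We then build an input on which every schedule leaves a representative sample of the queries divided into few shattered sets.

### 5.1 Shattered Sets

Fix positive integers $\Delta$ and $n_0$. Let $X\in\mathbb Z^{\mathcal U}$ have independent coordinates with

$$\Pr[X_r=n_0+m]\propto e^{-|m|/(2\Delta)}.$$

The database is $\bar X$, obtained by clipping each coordinate to $[0,2n_0]$. Fix the queries and a mechanism with answers $A_q$, and put

$$Z_q=A_q(\bar X)-q\cdot X .$$

This is the error on $q$ whenever $X=\bar X$. Randomizing the database to make the error behave like additive noise is an idea of Bhaskara et al. [8].

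**Lemma 1.** Let $J$ be shattered, let $s\in\{-\Delta,\dots,\Delta\}^J$, and let $E\subseteq\mathbb R^J$ be measurable. Under $\epsilon$-DP,

$$\Pr[Z_J+s\in E]\le e^{1+2\epsilon\Delta}\Pr[Z_J\in E].$$

Under $\rho$-zCDP, for every $\lambda>1$,

$$\Pr[Z_J+s\in E]\le e\left(e^{4\lambda\rho\Delta^2}\Pr[Z_J\in E]\right)^{1-1/\lambda}.$$

*Proof.* Write $s$ as a sum of $\Delta$ vectors in $\{0,1\}^J$ minus a sum of $\Delta$ such vectors. Since $J$ is shattered, there is an integer vector $y$ with $\|y\|_1\le2\Delta$ and $Q_Jy=s$, where $Q_J$ is the matrix of the queries in $J$. Let $\mu$ be the law of $X$. Substituting $x+y$ for $x$ gives

$$\Pr[Z_J+s\in E]=\sum_x\mu(x+y)\Pr\left[A_J(\overline{x+y})-Q_Jx\in E\right].$$

We have $\mu(x+y)\le e\,\mu(x)$ and $\|\overline{x+y}-\bar x\|_1\le2\Delta$. Now apply (1), or apply (2) followed by Jensen's inequality. ∎

Let $N_J$ be the number of $q\in J$ with $|Z_q|\le\alpha$. The next lemma is a volume argument in the style of Hardt and Talwar [7]. Its bound does not depend on $|J|$.

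**Lemma 2.** Let $\mathcal J$ be a family of at most $e^\Lambda$ shattered sets. Under $\epsilon$-DP,

$$\mathbb E\max_{J\in\mathcal J}N_J\le\left(2\epsilon+\frac{\Lambda+1}{\Delta}\right)(\alpha+1+\Delta).$$

*Proof.* Fix $J$, and put $R=\alpha+1$ and $\beta=1+\Delta/R$. Round each coordinate of $Z_J$ by $t\mapsto\lfloor t+\frac12\rfloor$ and add independent uniform noise on $[-\frac12,\frac12)$. The result $Y$ has a density $f$ that is constant on unit cubes. By Lemma 1,

$$f(y')\ge e^{-1-2\epsilon\Delta}f(y)\quad\text{whenever }\|y-y'\|_\infty\le\Delta.$$

Let $\nu(y)$ count the coordinates of $y$ in $[-R,R]$. Then $\nu(Y)\ge N_J$.

Define $T$ coordinatewise by $T(y)_q=y_q+\Delta\max(-1,\min(1,y_q/R))$. This is a piecewise linear bijection that moves each coordinate by at most $\Delta$. Its Jacobian is $\beta^{\nu(y)}$ almost everywhere. Hence

$$1=\int f(T(y))\,\beta^{\nu(y)}\,dy\ge e^{-1-2\epsilon\Delta}\,\mathbb E\,\beta^{N_J}.$$

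Summing over $J$ and using Jensen's inequality gives $\beta^{\mathbb E\max_JN_J}\le e^{\Lambda+1+2\epsilon\Delta}$. Finally, $\ln\beta\ge\Delta/(R+\Delta)$. ∎

### 5.2 The Query Limit

**Theorem 1 (Scheduler Query Limit).** Fix $k\ge2$, $\epsilon>0$ and $\eta\in(0,1)$. There are a universe, a length $\ell$, a threshold $\alpha^*$, and a distribution over $k$ sequences of $\ell$ counting queries and a database, with the following properties.

1. For all sequences in the support, an offline $\epsilon$-DP mechanism gives every analyst $U_i\ge(1-\eta)\ell$ at threshold $\alpha^*$.
2. For every $\epsilon$-DP scheduler, every $\alpha\ge\alpha^*$ and every integer $D\ge0$, the expected number of queries with error at most $\alpha$ and stall at most $D$ is at most
$$(1+\eta)\,\frac{\alpha}{\alpha^*}\,(\ell+D).$$

The sequences and the database are mutually independent. For fixed $\epsilon$ and $\eta$, the length $\ell$ and the sizes of the universe and database are at most $\exp(\mathrm{poly}(k))$.

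The proof occupies the rest of this subsection.

**Parameters.** Set

$$\xi=\frac{\eta}{10},\qquad c=\left\lceil\frac{2k}{\xi}\right\rceil,\qquad K=kc,\qquad M=\left\lceil\frac{kK}{\xi^2}\right\rceil,\qquad H=M^{K-1},$$

$$\Lambda=k\ln(1+cH),\qquad \Delta=\left\lceil\frac{\Lambda+1}{2\xi\epsilon}\right\rceil.$$

Put $\alpha^*=B/(2\epsilon)$, where the integer $B$ is large enough for Lemma 3 below and for $\Delta+1\le\xi\alpha^*$. For fixed $\epsilon$ and $\eta$, a polynomial in $k$ suffices.

**The universe.** There are $K$ *units*, and each analyst owns $c$ of them. A record has one field per analyst. Field $i$ is either blank or a triple $(a_i,v_i,t_i)$, where

- $a_i$ is a unit owned by analyst $i$,
- $v_i\in[M]^K$ is a label with one coordinate per unit, and
- $t_i\in\{0,1\}^B$ is a payload.

The universe consists of the records in which every two non-blank fields $i\ne j$ satisfy

$$v_i[a_j]=v_j[a_j]\quad\text{or}\quad v_j[a_i]=v_i[a_i].\tag{3}$$

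For a unit $a$ owned by $i$, the *cell* $(a,v)$ is the set of records with $a_i=a$ and $v_i=v$. The cells of one analyst are disjoint. Each cell has $B$ queries, one per payload bit, counting the records of the cell in which that bit of $t_i$ is $1$.

**The input.** Each unit $a$ has an independent uniform *secret* $z_a\in[M]$. The unit *asks* the $H$ cells $(a,v)$ with $v[a]=z_a$, in lexicographic order. It therefore consists of $u=HB$ queries. Each analyst lists her units one after another, so $\ell=cu$. The database is $\bar X$, with $n_0=O(\Delta\log(k|\mathcal U|/\xi))$ chosen so that $\Pr[X\ne\bar X]\le\xi/k$.

**Lemma 3 (Offline Sharing).** Given the sequences of any set of analysts and a budget $\epsilon'\ge\epsilon/k$, there is an $\epsilon'$-DP mechanism that gives each of them, for every $\alpha\ge\alpha^*$,

$$U_i\ge(1-\eta)\,\ell\,\min\left\{1,\frac{\alpha\epsilon'}{\alpha^*\epsilon}\right\}.$$

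For a single analyst, each query can be answered as soon as it is read.

*Proof.* The sequences reveal the secrets of the given analysts' units. *Drop* an asked cell $(a,v)$ if $v[b]=z_b$ for some other unit $b$ among these, and *keep* it otherwise. At most a $K/M\le\xi$ fraction of each unit's cells is dropped.

Suppose a record lies in asked cells of two of the analysts, $i$ and $j$. Then $v_i[a_i]=z_{a_i}$ and $v_j[a_j]=z_{a_j}$. By (3), either $v_i[a_j]=z_{a_j}$ or $v_j[a_i]=z_{a_i}$, so one of the two cells is dropped. Thus the kept cells are disjoint, and each may use the whole budget $\epsilon'$.

Within a kept cell we center the payload and estimate the cell's size separately, as in [11]. Let $B'=\lceil\sqrt B\rceil$. Map each record to its payload minus $\frac12$ in every coordinate, followed by $B'$ coordinates equal to $\frac12$. Release the sum with cube noise. Answer the $h$-th query by coordinate $h$ plus the average of the last $B'$ coordinates.

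The error, multiplied by $2\epsilon'/B$, is $(\Gamma/B)(W_h+\bar W)$, where $\bar W$ averages $B'$ independent uniform variables. This differs from $W_h$ by $O(B^{-1/4})$ in $L^2$. Let $\tau=\min\{1,\alpha\epsilon'/(\alpha^*\epsilon)\}$, so that $\tau\in[1/k,1]$. The error is at most $\alpha$ if the scaled error lies in $[-\tau,\tau]$. Once $B$ is a large enough multiple of $(k/\xi)^6$, Chebyshev's inequality shows that this has probability at least $\tau-\xi/k\ge(1-\xi)\tau$. The bound follows because $(1-\xi)^2\ge1-\eta$.

For a single analyst nothing needs to be dropped. The first query of a cell identifies the cell, so the mechanism runs online. ∎

Taking all analysts and $\epsilon'=\epsilon$ proves part 1 of the theorem. For part 2, fix a scheduler, $\alpha$ and $D$.

**Pointers.** A unit *opens* when its first query is read and *finishes* when its last query is read. It *expires* just before the $(D+1)$-st subsequent read from other analysts, or at the end of the run if there is no such read. A query with stall at most $D$ is answered before its unit expires.

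Let $S_a$ be the set of units opened before $a$ expires. Draw an independent uniform $w\in[M]^K$ and define

$$p_a[b]=\begin{cases}w_b&\text{if }b\in S_a\setminus\{a\},\\ z_b&\text{otherwise.}\end{cases}$$

We call the asked cell $(a,p_a)$ the *pointer* of $a$, and write $P_a$ for its $B$ queries.

**Lemma 4 (Pointers Are Typical).** Condition on $X$, the scheduler's coins, the run until $a$ expires, and the secrets of the units in $S_a$. Then the pointer of $a$ is uniform among the $H$ cells that $a$ asks.

*Proof.* With $X$ and the coins fixed, the run does not depend on $z_b$ until $b$ opens. Expiry is determined when the scheduler chooses its next read, before that query is revealed. Changing secrets outside $S_a$ therefore changes nothing we conditioned on, and those secrets remain independent and uniform. The same is true of $w$. ∎

Two units $a\ne b$ *conflict* if they have the same owner, or if both $b\in S_a$ and $a\in S_b$.

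**Lemma 5 (Few Shattered Sets).** In every run, the units can be partitioned into at most $\chi=c+D/u+2k$ classes such that, in each class $C$, the owners are distinct and $\bigcup_{a\in C}P_a$ is shattered.

*Proof.* We count the units that conflict with $a$ and finish later than $a$. At most $c-1$ have the same owner. The rest belong to $S_a$. Each other analyst $j$ has at most one partly read unit when $a$ finishes. If $D_j$ of her queries are read between then and the expiry of $a$, at most $D_j/u+1$ more of her units open. Since $\sum_jD_j\le D$, the count is at most $c-1+D/u+2(k-1)$. Greedy coloring in reverse order of finishing gives at most $\chi$ conflict-free classes.

Let $C$ be a class, and choose any payload $t_a$ for each $a\in C$. Form the record with $(a,p_a,t_a)$ in the field of the owner of $a$, and blanks in all other fields. For distinct $a,b\in C$ we may assume $b\notin S_a$. Then $p_a[b]=z_b=p_b[b]$, so (3) holds and the record is in the universe. The queries in $P_a$ take the values $t_a$ on it. As the payloads were arbitrary, the union is shattered. ∎

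By the choice of $c$,

$$u\chi=\ell+D+2ku\le(1+\xi)(\ell+D).\tag{4}$$

*Proof of Theorem 1, part 2.* For fixed secrets $z$, let $\mathcal J_z$ be the family of nonempty shattered sets formed by taking all queries of at most one asked cell per analyst. It has at most $(1+cH)^k=e^\Lambda$ members and does not depend on the run. Lemma 2 and our parameters give, for every $z$,

$$\mathbb E\Big[\max_{J\in\mathcal J_z}N_J\;\Big|\;z\Big]\le(1+\xi)^2\,2\epsilon\alpha=(1+\xi)^2B\,\frac{\alpha}{\alpha^*}.\tag{5}$$

Let $G_a$ be the set of queries of $a$ that are answered before $a$ expires and have $|Z_q|\le\alpha$. This set is fixed by the conditioning in Lemma 4. Therefore

$$\mathbb E|G_a|=H\,\mathbb E|G_a\cap P_a|\le H\,\mathbb E N_{P_a}.$$

By Lemma 5, $\sum_aN_{P_a}\le\chi\max_{J\in\mathcal J_z}N_J$ in every run. With (4) and (5),

$$\mathbb E\sum_a|G_a|\le(1+\xi)^3\,\frac{\alpha}{\alpha^*}\,(\ell+D).$$

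The event $X\ne\bar X$ adds at most $k\ell\cdot\xi/k=\xi\ell$ to the expected count. Since $(1+\xi)^3+\xi\le1+\eta$, the theorem follows. ∎

The proof uses no fairness requirement, and the scheduler may know the input distribution. So neither giving up the sharing incentive nor tuning the seed of a cache to that distribution avoids the limit.

### 5.3 The Round-Robin and Randomized Schedulers

The two schedulers of [1] advance all analysts at about the same pace. Against them, much shorter sequences suffice.

**Theorem 2 (Short Sequences).** Fix $\epsilon>0$ and $\eta\in(0,1)$. Consider schedulers that answer each query before reading another, and that choose analysts either in rotation or independently and uniformly, skipping exhausted analysts. There is an input distribution with $\ell=\mathrm{poly}(k)$ for which part 1 of Theorem 1 holds, and part 2 holds for these schedulers with $D=0$.

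*Proof.* Keep $\xi,\Delta,B$ and $\alpha^*$. Call a reading order *balanced* if the numbers of queries read from any two analysts never differ by more than $L$. Take $L=O(\sqrt{\ell\log(k\ell/\xi)})$. Rotation is always balanced. The random order is balanced with probability at least $1-\xi/k$, by Chernoff bounds and a union bound over the analysts and the first $2k\ell$ draws.

Put $M'=\lceil1/\xi\rceil$, $u'=M'B$, $F=L+u'$ and $c'=\lfloor(\ell-kF)/u'\rfloor$. Choose $\ell=\mathrm{poly}(k)$ so that $k(kF+u')\le\xi\ell$.

A record now consists of an index $h\in[c']$, a string $v\in[M']^k$, and one $B$-bit payload per analyst. Draw independent uniform secrets $z^h\in[M']^k$. Unit $(i,h)$ asks the $M'$ cells

$$\{\text{index}=h,\ v_{<i}=z^h_{<i},\ v_i=m\},\qquad m\in[M'],$$

with one query for each bit of payload $i$. Analyst $i$ starts with $(i-1)F$ identically zero queries, lists her $c'$ units, and pads with zero queries to length $\ell$. There are at most $\xi\ell$ zero queries in total. The database is $\bar X$ on this universe, again with $\Pr[X\ne\bar X]\le\xi/k$.

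Call the cell $m=z_i^h$ the pointer of $(i,h)$. Offline, drop the pointers with $i<k$. The remaining cells are disjoint, so the cell mechanism of Lemma 3 gives part 1.

The secret $z_i^h$ appears only in units $(j,h)$ with $j>i$. In a balanced order, the offset $F$ ensures that $(i,h)$ is fully answered before any of these opens. Its pointer is therefore uniform given its answers and $X$. For each $h$, the queries of the $k$ pointers are shattered by the records with index $h$ and string $z^h$. Lemma 2 bounds their expected number of accurate answers as in (5).

Multiplying by $M'$ and summing over $h$ gives at most $(1+\xi)^2\ell\alpha/\alpha^*$. Zero queries, unbalanced orders and clipping each add at most $\xi\ell$, which proves part 2. ∎

## 6 The Batch Scheduler

The **Batch Scheduler** with batch size $g$ reads the sequences of $g$ analysts one after another, answers them with an offline mechanism, and moves on. No stall exceeds $(g-1)\ell$. It has two versions.

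- The *split* version requires $g\mid k$. It forms $k/g$ batches and gives each the sum $g\epsilon/k$ of its members' shares.
- The *lottery* version gives the whole budget to one uniformly random batch. It refuses every other query as soon as it reads it.

Both are $\epsilon$-DP, and their order of actions does not depend on the data.

**Theorem 3 (Batching Is Optimal).** Let $1\le g\le k$ be an integer and $D=(g-1)\ell$.

1. The supremum of the fractions of $\mathrm{OPT}$ that $\epsilon$-DP schedulers with stall at most $D$ can guarantee, over all universes, lengths, thresholds and sequences, is exactly $g/k$.
2. If $g\mid k$, then on the inputs of Theorem 1 the split version achieves, for every $\alpha\ge\alpha^*$,
$$\sum_iU_i\ge(1-\eta)\min\left\{k\ell,\ \frac{\alpha}{\alpha^*}(\ell+D)\right\}.$$

*Proof.* Restricting an offline mechanism to a batch preserves its privacy and the utilities of the batch's members. The optimum for a random batch is therefore at least $(g/k)\,\mathrm{OPT}$ in expectation, and the lottery version can come arbitrarily close to it.

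Conversely, take the inputs of Theorem 1 at threshold $\alpha^*$. All of them have $\mathrm{OPT}\ge(1-\eta)k\ell$. For any scheduler with stall at most $D$, one of them has $\sum_iU_i\le(1+\eta)g\ell$. Letting $\eta\to0$ proves part 1.

Part 2 is Lemma 3 with $\epsilon'=g\epsilon/k$, applied to each batch. ∎

### 6.1 Utility and Trade-offs

With $g=1$, the split version is the independent mechanism. On the distribution of Theorem 1, no scheduler with stall $0$ improves on its expected total utility by more than a factor $(1+\eta)/(1-\eta)$, at any threshold $\alpha\ge\alpha^*$. Yet at $\alpha^*$, offline pooling improves on it by a factor of nearly $k$. The schedulers of [1] aim to give analysts at least their independent utility. No scheduler with stall $0$ can promise appreciably more, even on inputs where offline pooling is this valuable.

The split version satisfies the sharing incentive whenever its offline mechanism does, since each batch is an offline pool that spends its own shares.

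Theorem 1 also bounds the *average* stall, so making a few queries wait very long does not help. Suppose a scheduler answers an expected $1-\eta$ fraction of the queries of Theorem 1 within $(k/g)\alpha^*$. For a uniformly random query and $0\le D<(g-1)\ell$,

$$\Pr[\text{stall}\le D]\le\frac{\ell+D}{g\ell}+2\eta.$$

Summing the complementary probabilities shows that the mean stall is at least $\big(\frac{(g-1)^2}{2g}-2\eta g\big)\ell$. When $g\mid k$, the split version reaches this accuracy with mean stall $\frac{g-1}{2}\ell$.

## 7 Concentrated Differential Privacy

The same trade-off holds for mean squared error under zCDP, which covers Gaussian matrix mechanisms.

**Theorem 4 (Squared Error).** Fix $k\ge2$, $\rho>0$ and $\eta\in(0,1)$. There are a value $V^*$ and an input distribution of the form in Section 5.2 with the following properties.

1. Offline, a $\rho$-zCDP mechanism gives every analyst mean squared error at most $V^*$ per query, on every database. If $g\mid k$, the split Batch Scheduler gives at most $(k/g)V^*$.
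2. For every integer $0\le D\le(k-1)\ell$, every $\rho$-zCDP scheduler whose stalls never exceed $D$ has expected squared error, averaged over all queries, at least
$$(1-\eta)\,\frac{k\ell}{\ell+D}\,V^*.$$

*Proof.* Keep $\xi,c,K,M,H$ and $\Lambda$. Choose $\Delta$ so that $2e\cdot\exp(-2\xi^2\rho\Delta^2/3)\le\xi e^{-\Lambda}$. Then take $B\ge32\rho\Delta^2/\xi^2$ sufficiently large, and set $V^*=(1+4\xi)B/(8\rho)$.

For part 1, use Gaussian noise in the cell mechanism of Lemma 3. For large $B$, a cell with budget $\rho'$ has squared error at most $(1+\xi)B/(8\rho')$ per query. Give each kept cell budget $(1-\xi)\rho$ and each dropped cell budget $\xi\rho/k$. A record lies in at most one kept cell and at most $k$ dropped cells, so this is $\rho$-zCDP. Each analyst's mean squared error is at most

$$(1+\xi)\frac{B}{8\rho}\left(\frac1{1-\xi}+\frac KM\cdot\frac k\xi\right)\le V^*.$$

The same calculation applies to a batch with budget $g\rho/k$.

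For part 2, fix $z$ and $J\in\mathcal J_z$, and put $d=|J|\ge B$. Define

$$r=\frac{(1-\xi)d}{\sqrt{8\rho}},\qquad r'=\frac{(1-\xi/2)d}{\sqrt{8\rho}},\qquad \pi=\Pr[\|Z_J\|_2\le r].$$

The choice of $B$ gives $r+\Delta\sqrt d\le r'$. Let $\theta\in\{\pm1\}^J$ be independent and uniform, and let

$$E_\theta=\{y:\|y\|_2\le r',\ \langle\theta,y\rangle\ge\Delta d\}.$$

If $\|Z_J\|_2\le r$ and $\langle\theta,Z_J\rangle\ge0$, then $Z_J+\Delta\theta\in E_\theta$. Hence $\Pr[Z_J+\Delta\theta\in E_\theta]\ge\pi/2$. On the other hand, Hoeffding's inequality over $\theta$ gives

$$\Pr[Z_J\in E_\theta]\le e^{-\Delta^2d^2/(2r'^2)}\le e^{-4(1+\xi)\rho\Delta^2}.$$

Apply Lemma 1 with $\lambda=1+\xi/2$, and average over $\theta$ using Jensen's inequality. Since $1-1/\lambda\ge\xi/3$,

$$\pi\le2e\cdot\exp(-2\xi^2\rho\Delta^2/3)\le\xi e^{-\Lambda}.$$

By a union bound, with probability at least $1-\xi$ every $J\in\mathcal J_z$ has $\|Z_J\|_2^2\ge(1-\xi)^2|J|^2/(8\rho)$.

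The classes of Lemma 5 satisfy $\sum_C|C|^2\ge K^2/\chi$ by Cauchy–Schwarz. Every query is answered before its unit expires, so Lemma 4 gives

$$\mathbb E\sum_qZ_q^2=H\,\mathbb E\sum_a\|Z_{P_a}\|_2^2\ge(1-\xi)^3\,\frac{HB^2K^2}{8\rho\chi}.$$

Divide by $k\ell=KHB$ and use (4). The average of $\mathbb EZ_q^2$ is at least $(1-8\xi)V^*k\ell/(\ell+D)$, whatever the value of $n_0$.

The true error differs from $Z_q$ by at most $\|X-\bar X\|_1$, which tends to $0$ in $L^2$ as $n_0\to\infty$. For large enough $n_0$, the triangle inequality in $L^2$ gives the claim with $1-10\xi=1-\eta$. ∎

## 8 Conclusion

Under pure differential privacy, a scheduler that holds queries for at most $g-1$ other analysts' worth of queries can guarantee a $g/k$ fraction of the offline utility, and no more. Reordering, caching and knowledge of the input distribution do not change this worst case, and simple batching attains it. The same factor governs mean squared error under zCDP when $g$ divides $k$. We have not determined the trade-off for databases of polynomial size, or under approximate differential privacy.
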